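\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HTV}{\mathrm{HTV}}
\newcommand{\BH}{\mathrm{BH}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\0}{\boldsymbol{0}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Generalization and Benign Overfitting\\ Under the Hessian-Schatten Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the Hessian-Schatten total variation (HTV) of a learned mapping is related to its test error. In dimension $d\geq3$, we prove that the expected absolute error of every bounded mapping $f$ is at most its training error at resolution $h$, plus $\HTV(f)/(\kappa Mh^{d-2})$, plus a remainder of order $Mh^d+M^{-1/2}$. Here, $M$ is the number of samples and the constant $\kappa$ is explicit and optimal. We then study two schemes that fit noisy data at resolution $h$ with the least possible HTV. One works in the continuum, and the other with continuous and piecewise-linear (CPWL) functions on a mesh. We show that they overfit benignly, for all bounded labels and bounded input densities on a ball, if and only if $d\geq3$, $Mh^d\to0$, and $Mh^{d-2}\to\infty$. For a CPWL model with $N$ parameters, this is the range $M\ll N\ll M^{d/(d-2)}$. For the first scheme, the normalized HTV and the test error have the same limit. We also find the exact order of its worst-case excess risk, which is minimax-optimal for $d=3$ and $h=M^{-1/2}$. In the plane, no resolution makes either scheme benign.
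\end{abstract}
\textbf{Key words:} Hessian-Schatten total variation, generalization bounds, benign overfitting, implicit regularization, continuous and piecewise-linear functions.

\section{Introduction}
A learning scheme receives samples $(\X_m,Y_m)\in\R^d\times\R$, $m=1,\ldots,M$, and returns a mapping $f$ that should predict the label of a new input. When the labels are noisy, the classical approach is to solve
\begin{equation}\label{eq:classical}
\min_{f}\ \frac1M\sum_{m=1}^M E\big(f(\X_m),Y_m\big)+\lambda\,\mathcal{R}(f)
\end{equation}
for a loss $E$, a measure of complexity $\mathcal R$, and a weight $\lambda$ large enough to prevent an exact fit. However, some schemes fit the noise exactly and still approach the best possible test error. This is known as benign overfitting \cite{BLLT}.

Aziznejad, Campos, and Unser \cite{ACU} proposed the Hessian-Schatten total variation (HTV) as a measure of complexity that covers both smooth mappings and the continuous and piecewise-linear (CPWL) mappings of ReLU networks. Benign overfitting was one of their motivations. A good predictor may have many tiny linear regions near the samples, so that counting regions misjudges it. They left the link between the HTV and generalization for future research. The HTV has also been used as a regularizer for CPWL models \cite{CAU,PGU}, and its variational theory is developed in \cite{AABU,ABC}. Ambrosio, Brena, and Conti \cite{ABC} point out an obstacle to any statistical theory: for $d\geq3$, narrow cones interpolate arbitrary data at an arbitrarily small HTV. The HTV and the ordinary training error therefore say nothing about the test error.

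The literature on interpolation in fixed dimension is also mostly negative. Minimum-norm interpolation is inconsistent for the Laplace kernel \cite{RZ} and for Sobolev norms that control point values \cite{Buchholz,KSNM}. It is also inconsistent for univariate ReLU networks, whose norm is essentially the one-dimensional HTV \cite{JVS}. Consistent interpolators can be built from singular smoothing kernels \cite{DGK,BRT}, or by adding a spiky component to a reproducing kernel \cite{HHLS}. These are linear in the labels. For $\ell_1$-type penalties, even the linear model with isotropic Gaussian features gives only a logarithmic rate \cite{WDY}.

In this paper, we show that the low cost of spikes in dimension $d\geq 3$ is what makes the HTV an accurate measure of generalization, once the data are fitted at a positive resolution $h$. Our contributions are as follows.
\begin{enumerate}
\item We bound the test error of any learning scheme with bounded output in terms of its HTV, with the optimal constant (Theorem \ref{thm:bound}).
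\item We show that minimum-HTV interpolation attains this bound asymptotically. It implicitly solves a problem of the form \eqref{eq:classical}, with the absolute loss and an explicit $\lambda>0$. We also obtain matching upper and lower bounds on its excess risk (Theorem \ref{thm:plateau}).
\item We give a necessary and sufficient condition for benign overfitting. It holds for this scheme and for the unregularized limit of HTV learning with CPWL functions on a mesh (Theorem \ref{thm:benign}).
\end{enumerate}
The labels are only assumed to be bounded. To our knowledge, these are the first consistency results for the interpolation of noisy data by the minimization of the HTV.

Two earlier ideas are close to ours. In the plane, Ambrosio, Brena, and Conti use cones to show that HTV interpolation is equivalent to an $\ell_1$ data term with the fixed weight $4\pi$ \cite{ABC}. In homogenization, constraints on many small holes produce a bulk term given by their capacity \cite{CM}. We borrow from that field the technique of cutting a function along a well-chosen annulus \cite{AB}. What we add is an exact spike inequality with a remainder term, together with a multiscale estimate which shows that this remainder absorbs the sampling fluctuations when $d\geq3$.

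The paper is organized as follows. Section \ref{sec:prelim} collects the notation and some classical inequalities. We state the generalization bound in Section \ref{sec:bound} and study interpolation in Section \ref{sec:interp}. Section \ref{sec:usage} contains consequences for common learning tasks. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
We denote by $B(\z,r)$ the open ball of center $\z$ and radius $r$, and we set $B_r=B(\0,r)$ and $\Omega=B_1$. The area of the unit sphere is $\omega$. The positive constants $c$ and $C$ may change from line to line. They never depend on $M$ or $h$.

\subsection{Hessian-Schatten Total Variation}
Let $\BH$ be the space of locally integrable functions on $\R^d$ whose distributional Hessian $\mathrm{H}\{f\}$ is a finite measure. We write $\HTV(f;A)$ for the total variation of this measure on a Borel set $A$, computed with the Schatten-1 norm, and $\HTV(f)=\HTV(f;\R^d)$. For smooth $f$, it is the integral of the sum of the absolute eigenvalues of the Hessian. For CPWL $f$, it is the sum over the facets of their area times the norm of the jump of the gradient, and all Schatten norms give this same value \cite{ACU}.

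The HTV is invariant under rigid motions and satisfies $\HTV(f(\cdot/h))=h^{d-2}\HTV(f)$. On open sets, it is lower semicontinuous under local $L_1$ convergence.

\subsection{Classical Inequalities}
Let $G$ be an open ball of radius $r$, an open cube of side $r$ or, if $d\geq2$, an annulus $\{r/2<|\x-\z|<r\}$. Let $\ell$ be the least-squares affine fit of $f\in\BH$ on $G$. The Poincar\'e and Sobolev inequalities (see \cite{Demengel,AABU}) and a rescaling give
\begin{align}
\|f-\ell\|_{L_1(G)}&\leq Cr^2\,\HTV(f;G),\label{eq:P}\\
\|\nabla f\|_{L_1(G)}&\leq C\big(r\,\HTV(f;G)+r^{-1}\|f\|_{L_1(G)}\big),\label{eq:I}\\
\sup_G|f|&\leq C\big(r^{2-d}\,\HTV(f;G)+r^{-d}\|f\|_{L_1(G)}\big)\qquad\text{if }d\leq2.\label{eq:S}
\end{align}
If $d\geq3$ and $f$ has compact support, then $\|f\|_{L_{d/(d-2)}}\leq C\,\HTV(f)$.

We fix a smooth radial probability density $\psi$ with compact support in $\{1/2<|\x|<1\}$ and set $A_rf=r^{-d}\psi(\cdot/r)*f$. The operator $A_r$ preserves affine functions, and Taylor's formula gives
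\begin{equation}\label{eq:A}
\|f-A_rf\|_{L_1(\R^d)}\leq Cr^2\,\HTV(f).
\end{equation}
Finally, $S_rf(\z)$ is the mean of $f$ on the sphere $\partial B(\z,r)$. It is defined in the sense of traces, since $\nabla f$ is locally integrable.

\subsection{Statistical Model}
Let $\mathcal P_D$ be the set of laws of pairs $(\X,Y)\in\Omega\times[-1,1]$ such that $\X$ has a density bounded by $D$. The data are $M\geq2$ independent copies of $(\X,Y)$. The test error, the training error, and the training error at resolution $h\in(0,1]$ are
\[
\Er(f)=\E|Y-f(\X)|,\qquad \Er_M(f)=\frac1M\sum_{m=1}^M|Y_m-f(\X_m)|,\qquad \Er_{M,h}(f)=\Er_M(S_hf).
\]
The test error is minimized by any conditional median $f^*$ of $Y$ given $\X$, and we set $\Er^*=\Er(f^*)$. Our results are expressed in terms of
\begin{equation}
\rho=Mh^d\qquad\text{and}\qquad\tau=Mh^{d-2}.
\end{equation}
Up to constants, these are the total volume and the total HTV of $M$ spikes of height $1$ and width $h$.

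Let $\delta_m$ be the distance from $\X_m$ to the nearest other input. Given $R\geq1$, we call $\X_m$ \emph{isolated} if $\delta_m>6Rh$. By a union bound, the fraction $\pi_M$ of inputs that are not isolated satisfies
\begin{equation}\label{eq:iso}
\E\,\pi_M\leq CDR^d\rho.
\end{equation}

\section{A Generalization Bound with the Optimal Constant}\label{sec:bound}
In this section, $d\geq3$. For $b>1$, consider the truncated cone
\[
U(\x)=\min\Big(1,\frac{(b-|\x|)_+}{b-1}\Big).
\]
Its two creases contribute $\omega(1+b^{d-1})/(b-1)$ to the HTV, and its curved part contributes $\omega(b^{d-1}-1)/(b-1)$. The sum is smallest for $b=(d-1)/(d-2)\leq2$. We fix this value, for which
\begin{equation}\label{eq:kappa}
\HTV(U)=\kappa:=2\omega\,\frac{(d-1)^{d-1}}{(d-2)^{d-2}},\qquad\text{and we set}\qquad \lambda=\frac1{\kappa Mh^{d-2}}.
\end{equation}
For instance, $\kappa=32\pi$ if $d=3$. Our first ingredient says that no spike is cheaper than $U$, and that the cost of a spike adds to the cost of its background.

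\begin{proposition}[Cost of a Spike]\label{prop:spike}
Let $\epsilon\in(0,1/2]$ and $R\geq R_0(d,\epsilon)$. For every bounded $v\in\BH$, there exists $g\in\BH$ such that $g=v$ outside $B_{R/2}$, $\|g\|_{L_\infty}\leq C_d\|v\|_{L_\infty}$, and
\begin{equation}\label{eq:spike}
\HTV(v;B_R)\geq\kappa\,|S_1v(\0)-A_Rg(\0)|+(1-\epsilon)\,\HTV(g;B_R).
\end{equation}
The constant $C_d\geq1$ depends only on $d$.
\end{proposition}

The proof is in Appendix \ref{app:spike}. The second ingredient says that an arbitrarily small part of the cost of the background pays for the difference between its test and training errors. For a measurable weight $a:\Omega\to[0,1]$, we denote by $\Er^a$ and $\Er_M^a$ the errors computed with the loss $a(\x)|y-f(\x)|$.

\begin{proposition}[Uniform Deviation]\label{prop:dev}
Let $L\geq1$, $\gamma>0$, and $R\geq R_0(d,L,\gamma)$. For every law in $\mathcal P_D$ and every weight $a$, we have that
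\begin{equation}\label{eq:dev}
\E\sup_{g\in\BH,\ |g|\leq L}\Big(\Er^a(A_{Rh}g)-\Er_M^a(A_{Rh}g)-\frac{\gamma}{\tau}\HTV(g)\Big)_+\leq C\big(\rho+M^{-1/2}\big),
\end{equation}
where $C$ depends only on $d$, $D$, $L$, $\gamma$, and $R$.
\end{proposition}

This is proved in Appendix \ref{app:dev}. In Appendix \ref{app:bound}, we combine the two propositions to obtain our first main result.

\begin{theorem}\label{thm:bound}
Let $d\geq3$, $L\geq1$, and $\epsilon\in(0,1/2]$. There is a constant $C=C(d,D,L,\epsilon)$ with the following property. For every law in $\mathcal P_D$, every $M\geq2$, and every $h\in(0,1]$, there is a random variable $\xi\geq0$ with $\E\,\xi\leq C(\rho+M^{-1/2})$ such that both statements below hold simultaneously for all $f\in\BH$ with $|f|\leq L$.
\begin{enumerate}
\item {\bf Generalization:} We have that
\begin{equation}\label{eq:bound}
\Er(f)\leq\Er_{M,h}(f)+\frac{\HTV(f)}{\kappa Mh^{d-2}}+\xi.
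\end{equation}
\item {\bf Removal of the spikes:} If $\lambda\HTV(f)\leq L+1$, then $f$ coincides outside the balls $B(\X_m,Ch)$ with a function $g\in\BH$ such that $|g|\leq C$ and
\begin{equation}\label{eq:despike}
\Er(g)+(1-\epsilon)\lambda\HTV(g)\leq\Er_{M,h}(f)+\lambda\HTV(f)+\xi.
\end{equation}
\end{enumerate}
\end{theorem}

The bound does not depend on how $f$ was obtained. The next section shows that it is attained in the limit by mappings that interpolate the data.

\section{Minimum-HTV Interpolation}\label{sec:interp}
We consider two ways of giving the data a resolution. Both use a fixed bound $L\geq1$ on the range. Minimizers need not be unique, and our statements hold for every measurable choice.

\subsection{The Plateau Scheme}
The first scheme requires the fit to be stable under small perturbations of the inputs.

\begin{definition}\label{def:plateau}
Let $r_m=\min(h,\delta_m/6)$. The plateau scheme returns a function $\hat f$ of least HTV among all $f\in\BH$ such that $|f|\leq L$ and $f=Y_m$ on $B(\X_m,r_m)$ for $m=1,\ldots,M$.
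\end{definition}

A minimizer exists by local $L_1$ compactness and lower semicontinuity. Its training error is zero.

\begin{theorem}\label{thm:plateau}
Let $d\geq3$, let the law belong to $\mathcal P_D$, and let $\hat f$ be given by the plateau scheme.
\begin{enumerate}
\item {\bf Implicit regularization:} We have that $\lambda\HTV(\hat f)\leq1$. Given $\epsilon\in(0,1/2]$, let $\hat g$ be the function that Item 2 of Theorem \ref{thm:bound} associates with $\hat f$. For all $f\in\BH$ with $|f|\leq1$,
\begin{equation}\label{eq:oracle}
\E\big[\Er(\hat g)+(1-\epsilon)\lambda\HTV(\hat g)\big]\leq\Er(f)+(1+\epsilon)\lambda\HTV(f)+C\big(\rho+h+M^{-1/2}\big),
\end{equation}
where $C=C(d,D,L,\epsilon)$. The same bound holds for $\E\,\Er(\hat f)$.
\item {\bf Exactness:} If $\rho\to0$ and $\tau\to\infty$, then both $\Er(\hat f)$ and $\lambda\HTV(\hat f)$ converge in mean to $\Er^*$. In particular, \eqref{eq:bound} is false with any constant larger than $\kappa$.
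\item {\bf Rate:} Let $V>0$ and $D\geq1/|\Omega|$. Let $\mathcal P_{D,V}$ consist of the laws in $\mathcal P_D$ that have a conditional median $f^*\in\BH$ with $|f^*|\leq1$ and $\HTV(f^*)\leq V$. For all $M\geq M_0$ and $h\in(0,1]$,
\begin{equation}\label{eq:rate}
\sup_{\mathcal P_{D,V}}\big(\E\,\Er(\hat f)-\Er^*\big)\asymp\min\Big(1,\ Mh^d+\frac1{Mh^{d-2}}\Big),
\end{equation}
where $M_0$ and the implied constants depend only on $d$, $D$, $L$, and $V$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:plateau}. Definition \ref{def:plateau} contains neither a loss nor a regularization weight. Yet, by \eqref{eq:oracle}, its solution consists of spikes on top of a near-minimizer of $\Er+\lambda\HTV$.

The best resolution in \eqref{eq:rate} is $h=M^{-1/(d-1)}$, for which the excess risk has order $M^{-1/(d-1)}$. For $d=3$, no learning scheme improves on this order. Indeed, $\mathcal P_{D,V}$ contains the two laws for which $\X$ is uniform and $Y\in\{-1,1\}$ is independent of $\X$ with mean $\pm\theta$. The excess risks of any function under these laws add up to at least $2\theta$. For $\theta=cM^{-1/2}$, the laws of the two data sets are within total-variation distance $1/2$. Hence, every scheme has an expected excess risk of at least $\theta/2$ under one of them.

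\subsection{Continuous and Piecewise-Linear Mappings}
The second scheme uses ordinary point samples and limits the resolution of the model. Let $\T$ be a face-to-face triangulation of $\R^d$ that is periodic under a lattice and whose simplices have diameter at most $1$.

\begin{definition}\label{def:mesh}
Consider the continuous functions $f$ that are affine on each simplex of $h\T$, vanish at the vertices outside $B_2$, and satisfy $|f|\leq L$. Among those that minimize $\sum_m(f(\X_m)-Y_m)^2$, the mesh scheme returns a function $\hat f$ of least HTV.
\end{definition}

This model has $N\asymp h^{-d}$ parameters. HTV-regularized least squares on such a mesh was introduced for $d=2$ in \cite{CAU}. Definition \ref{def:mesh} describes its limit as the regularization weight tends to zero, with the addition of a bound on the range. The scheme is the same for all Schatten norms.

\subsection{Characterization of Benign Overfitting}
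We call a scheme with resolutions $h=h_M\in(0,1]$ \emph{benign} if $\E\,\Er_M(\hat f)\to0$ and $\E\,\Er(\hat f)\to\Er^*$ as $M\to\infty$, for every $D$ and every law in $\mathcal P_D$.

\begin{theorem}\label{thm:benign}
Let $d\geq1$. Consider the plateau scheme with $L\geq1$, or the mesh scheme with $L\geq L_0(\T)$. The scheme is benign if and only if
\begin{equation}\label{eq:window}
d\geq3,\qquad Mh^d\to0,\qquad\text{and}\qquad Mh^{d-2}\to\infty.
\end{equation}
If \eqref{eq:window} fails, then there is a law with uniform inputs for which no choice of minimizers achieves both limits.
\end{theorem}

The proof is in Appendix \ref{app:benign}. In the plane, the last two conditions in \eqref{eq:window} are easy to meet, but the cost of a bump no longer depends on its width. A cluster of wrong labels is then fitted by a wide bump, and such bumps cover a fixed fraction of the domain. The damage nevertheless vanishes with the noise level, so that the overfitting is tempered in the sense of \cite{Mallinar}.

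\begin{proposition}\label{prop:tempered}
Let $d=2$, let $\X$ be uniform on $\Omega$, and let $\rho\to0$. For both schemes,
\[
\limsup_{M\to\infty}\E\,\Er(\hat f)\leq C\,\Er^*\log(3/\Er^*),
\]
where $C$ does not depend on the law and the right-hand side is $0$ if $\Er^*=0$.
\end{proposition}

This is proved in Appendix \ref{app:tempered}.

\section{Illustrations of Usage}\label{sec:usage}
{\bf Classification.} Let $Y\in\{-1,1\}$ and $\mu(\x)=\E[Y|\X=\x]$. Wherever $f$ has the wrong sign, its conditional excess absolute error is at least $|\mu(\x)|$. The excess probability of error of $\mathrm{sign}(f)$ is thus at most $\Er(f)-\Er^*$. Under \eqref{eq:window}, both schemes yield Bayes-consistent classifiers.

{\bf Regression.} Suppose that the conditional density of $Y$ is bounded below on an interval of fixed length centered at $f^*(\X)$. Then $\Er(f)-\Er^*\geq c\,\E|f(\X)-f^*(\X)|^2$ for $|f|\leq L$, so our upper bounds also control the mean-square error. The limit is the conditional median, even for the mesh scheme, which is trained by least squares. With skewed noise, it can differ from the conditional mean.

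{\bf Model size.} For the mesh scheme, \eqref{eq:window} reads $M\ll N\ll M^{d/(d-2)}$. A coarser mesh cannot keep the noise local. On a finer mesh, spikes are so cheap that it no longer pays to learn the whole signal. The proof shows that all isolated samples are fitted exactly. By \eqref{eq:iso}, for $d=3$ and $M^2\ll N\ll M^3$, the scheme is therefore consistent and interpolates every sample with probability tending to $1$.

\section{Conclusion}
We have shown that, in dimension $d\geq3$, the normalized HTV bounds the gap between the test error and the training error at resolution $h$, with a constant that cannot be improved. Minimizing the HTV subject to fitting the data amounts to a regularized median regression, and it overfits benignly precisely in the range \eqref{eq:window}. Our rate and our explicit constant concern the Schatten-1 norm in the continuum. For the mesh scheme, we have characterized consistency but have not determined the rate.

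\appendix
\section{Proof of Proposition \ref{prop:spike}}\label{app:spike}
We begin with a cutoff estimate that serves both schemes. Let $\Pi$ be either the identity or the nodal interpolation on $h\T$.

\begin{lemma}\label{lem:cut}
Let $0<r<r'$, $t=r'-r$, and $G=\{r<|\x-\z|<r'\}$. Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ on $B(\z,r+t/3)$ and to $0$ outside $B(\z,r'-t/3)$, with $|\nabla\chi|\leq C/t$ and $|\mathrm H\{\chi\}|\leq C/t^2$. Let $w\in\BH$. In the case of nodal interpolation, assume that $w$ is CPWL on $h\T$ and that $t\geq12h$. Then $\Pi(\chi w)$ equals $w$ near $\overline{B(\z,r)}$, vanishes near the complement of $B(\z,r')$, and satisfies
\[
\HTV(\Pi(\chi w);G)\leq C\big(\HTV(w;G)+t^{-2}\|w\|_{L_1(G)}\big).
\]
\end{lemma}
\begin{proof}
The first two claims are clear. Let $Z$ be the $(t/6)$-neighborhood of the support of $\nabla\chi$. We claim that
\begin{equation}\label{eq:leibniz}
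\HTV(\Pi(\chi w);G)\leq C\,\HTV(w;G)+C\int_Z\big(t^{-1}|\nabla w|+t^{-2}|w|\big).
\end{equation}
For the identity, this is the Leibniz rule.

On the mesh, consider a facet shared by the simplices $P$ and $P'$. If $\chi$ is constant on the convex hull of $P\cup P'$, then $\Pi(\chi w)=\chi w$ there. Otherwise, both simplices lie in $\overline Z$. The HTV of a mesh function $u$ on the facet is comparable to $h^{d-2}|\Lambda u|$, where $\Lambda u$ is the difference, at the remaining vertex of $P'$, between $u$ and the affine function that interpolates $u$ at the vertices of $P$. The constants are uniform by periodicity. If $\ell$ is the affine function that equals $w$ on $P$, then $|\Lambda(\chi(w-\ell))|\leq|\Lambda w|$. Since $\Lambda$ annihilates affine functions, Taylor's formula gives
\[
|\Lambda(\chi\ell)|\leq Ch^{2-d}\int_P\big(t^{-1}|\nabla w|+t^{-2}|w|\big).
\]
Summing over the facets yields \eqref{eq:leibniz}.

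To conclude, we cover $Z$ by grid cubes of diameter $t/12$, which lie in $G$, and apply \eqref{eq:I} on each of them.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:spike}]
{\bf Step 1: A Radial Certificate.} Let $k=\kappa/\omega$, $\epsilon'=\epsilon/2$, $R_1=2k/\epsilon'$, and $R\geq2R_1$. By the choice of $b$,
\begin{equation}\label{eq:kmax}
\max_{r>0}\ k(r-1)_+r^{1-d}=2.
\end{equation}
Let $\theta(r)$ be $1$ on $[0,R_1/2]$, be $0$ on $[R_1,\infty)$, and be affine in between. Let $m(r)$ be the mass of $R^{-d}\psi(\cdot/R)$ outside $B_r$. Then $m=1$ on $[0,R/2]$, $m=0$ on $[R',\infty)$ for some $R'<R$, and $|m'|\leq C/R$. We define
\[
\alpha=-\theta+\frac{k(r-1)_+m}{r^{d-1}},\qquad
\beta=\theta+\frac{r\theta'}{d-1}-\frac{k(r-1)_+m'}{(d-1)r^{d-2}}.
\]
Direct differentiation gives
\begin{equation}\label{eq:cert}
(\alpha r^{d-1})'+(d-1)\beta r^{d-2}=k\,m\,\mathbf 1_{r>1}.
\end{equation}
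On $[0,R_1/2]$, we have $\beta=1$ and, by \eqref{eq:kmax}, $|\alpha|\leq1$. For $r\geq R_1/2$, we have $kr^{2-d}\leq\epsilon'$. Since $\theta'\leq0$ and $|r\theta'|\leq2\leq d-1$, it follows that $|\alpha|,|\beta|\leq1$ on $[R_1/2,R_1]$. Beyond $R_1$, we have $|\alpha|\leq\epsilon'$ and $|\beta|\leq CkR^{2-d}\leq\epsilon'$ if $R$ is large. Thus $|\alpha|,|\beta|\leq\zeta$, where $\zeta$ equals $1$ on $[0,R_1]$, $\epsilon'$ on $(R_1,R']$, and $0$ beyond.

{\bf Step 2: The Cost of the Spike.} Suppose first that $v$ is smooth and let $q(r)=\frac{\mathrm d}{\mathrm dr}S_rv(\0)$. The Hessian of the rotational average of $v$ has the eigenvalues $q'$ (once) and $q/r$ ($d-1$ times). We use convexity and rotation invariance as in \cite{ABC}, and then integrate by parts with \eqref{eq:cert}, to get
\begin{align*}
\int\zeta(|\x|)\,\|\mathrm H\{v\}(\x)\|_{S_1}\dd\x
&\geq\omega\int_0^R\zeta\,\big(|q'|r^{d-1}+(d-1)|q|r^{d-2}\big)\dd r\\
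&\geq\omega\,\Big|\int_0^R\big(-\alpha q'r^{d-1}+(d-1)\beta qr^{d-2}\big)\dd r\Big|\\
&=\kappa\,\Big|\int_1^Rqm\dd r\Big|=\kappa\,|A_Rv(\0)-S_1v(\0)|.
\end{align*}
For general $v$, we apply this to mollifications of $v$. The right-hand side converges by the continuity of traces. Since $\zeta$ is upper semicontinuous, the upper limit of the left-hand side is at most the integral of $\zeta(|\cdot|)$ against $\HTV(v;\cdot)$. With $H=\HTV(v;B_R\setminus\overline{B_{R_1}})$, we obtain that
\begin{equation}\label{eq:spikeH}
\HTV(v;B_R)\geq\kappa\,|S_1v(\0)-A_Rv(\0)|+(1-\epsilon')H.
\end{equation}

{\bf Step 3: The Background.} Consider the annuli $G=\{r/2<|\x|<r\}$ with $r=2^jR_1\leq R/2$ and $j\geq1$. Their number $K$ tends to infinity with $R$. We choose the first one for which $\HTV(v;G)\leq H/K$. Let $\ell$ be the least-squares affine fit of $v$ on $G$, and set $g=v-\chi(v-\ell)$ with $\chi$ as in Lemma \ref{lem:cut}.

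We have that $|\ell|\leq C_d\|v\|_{L_\infty}$ on $B_r$, which gives the bound on $g$. Moreover, $g=v$ outside $B_{R/2}$, so that $A_Rg(\0)=A_Rv(\0)$. As $g$ is affine near $\overline{B_{r/2}}$, Lemma \ref{lem:cut} and \eqref{eq:P} give $\HTV(g;B_R)\leq H+CH/K\leq(1+\epsilon')H$ for large $R$. Together with \eqref{eq:spikeH}, this proves \eqref{eq:spike}.
\end{proof}

\section{Proof of Proposition \ref{prop:dev}}\label{app:dev}
\begin{proof}
All errors lie in $[0,L+1]$, so we may assume that $R\rho\leq1$.

{\bf Step 1: Symmetrization.} Let $W$ be the supremum in \eqref{eq:dev} without the positive part. The choice $g=0$ shows that $\E W_+\leq\E W+M^{-1/2}$. Let $\sigma_1,\ldots,\sigma_M$ be independent random signs. We use the contraction principle with an offset \cite[Lemma 5]{MZ}. It states that, for $1$-Lipschitz functions $\varphi_m$ and functionals $t_m$ and $F$,
\[
\E\sup_g\Big(\sum_m\sigma_m\varphi_m(t_m(g))-F(g)\Big)\leq\E\sup_g\Big(\sum_m\sigma_mt_m(g)-F(g)\Big).
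\]
Together with the usual symmetrization by an independent copy of the data, it gives
\begin{equation}\label{eq:sym}
\E W\leq\frac2M\,\E\sup_{|g|\leq L}\Big(\sum_{m=1}^M\sigma_mA_{Rh}g(\X_m)-\frac\gamma2h^{2-d}\HTV(g)\Big).
\end{equation}

{\bf Step 2: Decomposition into Scales.} Let $R_j=2^jR$ and $s_j=R_jh$. Let $J\geq0$ be the largest integer with $R_J\rho\leq1$. We write
\[
A_{Rh}g=\sum_{j=0}^Jg_j,\qquad g_j=A_{s_j}g-A_{s_{j+1}}g\quad(j<J),\qquad g_J=A_{s_J}g.
\]
At level $j$, we tile $\R^d$ by cubes $Q$ of side $s_j$. Let $N_Q$ be the number of inputs in $Q$ and $\nu_Q=\E N_Q$. Then $\nu_Q\leq D\rho R_j^d$ and $\sum_Q\nu_Q=M$.

Let $\mathcal H_Q$ be the Sobolev space $H^d$ of the unit cube, transported to $Q$ by translation and dilation. It is a Hilbert space on which the point evaluations have norm at most $C$. Let $Z_Q$ be the norm of the functional $\varphi\mapsto\sum_{\X_m\in Q}\sigma_m\varphi(\X_m)$ on $\mathcal H_Q$. The triangle inequality and the Kahane--Khintchine inequality \cite{LT} give, conditionally on the inputs,
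\begin{equation}\label{eq:Z}
Z_Q\leq CN_Q,\qquad \E_\sigma Z_Q\leq CN_Q^{1/2},\qquad \E_\sigma Z_Q^6\leq CN_Q^3.
\end{equation}

Let $Q^*$ be the open cube of side $5s_j$ concentric with $Q$. For $j<J$, the function $g_j$ is unchanged when an affine function $\ell$ is subtracted from $g$. By differentiating the kernels, we get that $\|g_j\|_{\mathcal H_Q}\leq Cs_j^{-d}\|g-\ell\|_{L_1(Q^*)}$. We take either $\ell=0$ or the function in \eqref{eq:P} to obtain
\[
\|g_j\|_{\mathcal H_Q}\leq C_1t_Q,\qquad t_Q=\min\big(1,s_j^{2-d}\HTV(g;Q^*)\big),
\]
with $C_1=C_1(d,L)$. Likewise, $\|g_J\|_{\mathcal H_Q}\leq C_1$. The cubes $Q^*$ of one level overlap at most $5^d$ times, so that
\[
R_j^{d-2}\sum_Qt_Q\leq5^dh^{2-d}\HTV(g).
\]
We distribute the penalty with the weights $\gamma_j=c\gamma(2^{-j/5}+2^{-(J-j)/10})$, where $c=c(d)$ ensures that $5^d\sum_{j<J}\gamma_j\leq\gamma/2$. Since $0\leq t_Q\leq1$, the supremum in \eqref{eq:sym} is at most
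\begin{equation}\label{eq:levels}
\sum_{j<J}\ \sum_{Q\text{ of level }j}\big(C_1Z_Q-\gamma_jR_j^{d-2}\big)_+\ +\ C_1\sum_{Q\text{ of level }J}Z_Q.
\end{equation}

{\bf Step 3: The Fine Levels.} Because $d\geq3$, we have that $\gamma_jR_j^{d-2}\geq c\gamma R$. If $R\geq R_0(d,L,\gamma)$, the cubes with $N_Q\leq1$ therefore contribute nothing. For integers $n\geq2$, we have $n^3\leq n(n-1)(n-2)+4n(n-1)$. As $N_Q$ is binomial, it follows that $\E[N_Q^3\mathbf 1_{N_Q\geq2}]\leq\nu_Q^3+4\nu_Q^2$. By \eqref{eq:Z} and the inequality $(z-t)_+\leq z^6/t^5$, the expected contribution of level $j$ is at most
\[
\frac{CM\big(\rho R_j^d+\rho^2R_j^{2d}\big)}{\gamma_j^5R_j^{5(d-2)}}
\leq\frac{CM\rho\,\big(R_j^{-2}+\rho R_j\big)}{\gamma_j^5}
\leq CM\rho\,\big(2^{-j}+2^{-(J-j)/2}\big).
\]
Here, we used that $10-4d\leq-2$, that $10-3d\leq1$, and that $\rho R_j\leq2^{-(J-j)}$. The sum over $j<J$ is at most $CM\rho$.

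{\bf Step 4: The Coarsest Level.} At most $C(1+s_J^{-d})$ cubes of level $J$ meet $\Omega$. Since $R_J>1/(2\rho)$, we have that $s_J^{-d}=M/(\rho R_J^d)\leq M/(\rho R_J^3)\leq8M\rho^2$. By \eqref{eq:Z} and the Cauchy--Schwarz inequality, the last sum in \eqref{eq:levels} has expectation at most $C\sum_Q\nu_Q^{1/2}\leq C(M^{1/2}+M\rho)$. Inserting both estimates in \eqref{eq:sym} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:bound}}\label{app:bound}
\begin{proof}
We choose $R$ so large that Proposition \ref{prop:spike} holds with $\epsilon/2$, and that Proposition \ref{prop:dev} holds with the range bound $C_dL$ and $\gamma=\epsilon/(2\kappa)$. We write $A=A_{Rh}$.

{\bf Item 2:} The balls $B(\X_m,Rh)$ around the isolated inputs are disjoint. We apply Proposition \ref{prop:spike}, rescaled by $h$, in each of them. This produces a function $g$ with $|g|\leq C_dL$ that equals $f$ outside the balls $B(\X_m,Rh/2)$ and satisfies
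\[
\lambda\HTV(f)\geq\frac1M\sum_{\X_m\text{ isolated}}|S_hf(\X_m)-Ag(\X_m)|+\Big(1-\frac\epsilon2\Big)\lambda\HTV(g).
\]
In particular, $\lambda\HTV(g)\leq2(L+1)$. Let $W_+$ be the supremum in \eqref{eq:dev} for $a=1$. We add $\Er_{M,h}(f)$ and use the triangle inequality to get
\begin{align*}
\Er_{M,h}(f)+\lambda\HTV(f)&\geq\Er_M(Ag)-C\pi_M+\Big(1-\frac\epsilon2\Big)\lambda\HTV(g)\\
&\geq\Er(Ag)-W_+-C\pi_M+(1-\epsilon)\lambda\HTV(g).
\end{align*}
Since $h^2=\kappa\rho\lambda$, Inequality \eqref{eq:A} gives $|\Er(Ag)-\Er(g)|\leq Ch^2\HTV(g)\leq C\rho$. This proves \eqref{eq:despike} with $\xi=W_++C\pi_M+C\rho$. The bound on $\E\,\xi$ follows from \eqref{eq:iso} and \eqref{eq:dev}.

{\bf Item 1:} If $\lambda\HTV(f)>L+1$, there is nothing to prove. Otherwise, $f$ and $g$ are bounded and differ on a set of volume at most $C\rho$, so that
\begin{equation}\label{eq:fg}
|\Er(f)-\Er(g)|\leq C\rho.
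\end{equation}
The claim follows from Item 2 after we add $C\rho$ to $\xi$.
\end{proof}

\section{Proof of Theorem \ref{thm:plateau}}\label{app:plateau}
\begin{proof}
{\bf Item 1:} Let $f\in\BH$ with $|f|\leq1$. The balls $G_m=B(\X_m,3r_m)$ are disjoint. Let $\bar f_m$ be the mean of $f$ on $G_m$. Let $\chi_m$ be a rescaled copy of a fixed smooth cutoff with values in $[0,1]$, equal to $1$ on $B(\X_m,2r_m)$ and compactly supported in $G_m$. The function
\[
u=f-\sum_m\chi_m(f-\bar f_m)+\sum_m(Y_m-\bar f_m)\,U\Big(\frac{\cdot-\X_m}{r_m}\Big)
\]
equals $Y_m$ on $B(\X_m,r_m)$. On $G_m$, it is a pointwise convex combination of $f$, $\bar f_m$, and $Y_m$, so that $|u|\leq1$. The Leibniz rule and the first-order Poincar\'e inequality give
\begin{equation}\label{eq:comp}
\HTV(\hat f)\leq\HTV(u)\leq\HTV(f)+\sum_m\Big(Cr_m^{-1}\|\nabla f\|_{L_1(G_m)}+\kappa r_m^{d-2}|Y_m-\bar f_m|\Big).
\end{equation}
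The choice $f=0$ shows that $\lambda\HTV(\hat f)\leq1$.

For general $f$, let $I(\z)=\int_{B(\z,3h)}|\nabla f(\x)|\,|\x-\z|^{1-d}\dd\x$. Then $r_m^{-1}\|\nabla f\|_{L_1(G_m)}\leq Ch^{d-2}I(\X_m)$. The standard potential estimate \cite[Lemma 7.16]{GT} gives $|\bar f_m-f(\X_m)|\leq CI(\X_m)$ almost surely. We use Fubini's theorem, and then \eqref{eq:I} on cubes of side $(1+\HTV(f))^{-1/2}$, to get
\[
\E\,I(\X)\leq Ch\|\nabla f\|_{L_1(B_4)}\leq Ch+Ch\,\HTV(f)^{1/2}.
\]
We now use $h^2=\kappa\rho\lambda$ and Young's inequality in \eqref{eq:comp} to obtain
\begin{equation}\label{eq:HTVup}
\E\,\lambda\HTV(\hat f)\leq\Er(f)+(1+\epsilon)\lambda\HTV(f)+C(\rho+h).
\end{equation}
At an isolated input, $r_m=h$ and $S_h\hat f(\X_m)=Y_m$. Hence, $\E\,\Er_{M,h}(\hat f)\leq C\rho$. Now, \eqref{eq:oracle} follows from \eqref{eq:despike} and \eqref{eq:HTVup}, and the bound on $\E\,\Er(\hat f)$ follows from \eqref{eq:bound} and \eqref{eq:HTVup}.

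{\bf Item 2:} The assumptions imply that $h\to0$, $M\to\infty$, and $\lambda\to0$. The infimum of $\Er(f)$ over smooth, compactly supported $f$ with $|f|\leq1$ is $\Er^*$. Thus, \eqref{eq:HTVup} gives $\limsup\E\,\lambda\HTV(\hat f)\leq\Er^*$. On the other hand,
\[
\Er^*\leq\Er(\hat f)\leq\lambda\HTV(\hat f)+\Er_{M,h}(\hat f)+\xi,
\]
where the last two terms tend to zero in mean. Both limits follow. With a constant $\kappa'>\kappa$ in \eqref{eq:bound}, we would get $\Er^*\leq(\kappa/\kappa')\Er^*$, which is false when $\Er^*>0$.

{\bf Item 3:} Let $\eta=\rho+h+M^{-1/2}$. We use the identities
\begin{equation}\label{eq:ident}
h=(\rho/\tau)^{1/2},\qquad M^{-1/2}=\rho^{(d-2)/4}\tau^{-d/4}.
\end{equation}
They show that $\eta\leq3\max(\rho,1/\tau)$ when this maximum is at most $1$. The upper bound then follows from Item 1 with $f=f^*$. For the lower bound, we use two laws with uniform inputs.

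Under the first law, $Y$ is independent of $\X$, and equals $1$ with probability $1/4$ and $0$ otherwise. Then $f^*=0$ and
\begin{equation}\label{eq:noise}
\Er(f)-\Er^*\geq\tfrac12\,\E|f(\X)|\qquad\text{for every }f.
\end{equation}
With probability at least $1/2$, we have that $\delta_m\geq(2M)^{-1/d}$. The plateaus are disjoint, and a fixed fraction of each lies in $\Omega$. Hence, in every dimension,
\begin{equation}\label{eq:lowrho}
\E\,\Er(\hat f)-\Er^*\geq c\,\E\sum_mY_mr_m^d\geq c\min(1,\rho).
\end{equation}

For the second law, we fix a smooth $\phi\neq0$ that is supported in $B_{1/2}$, with $0\leq\phi\leq1$ and $\HTV(\phi)\leq V$. Given $\X$, let $Y=\phi(\X)$ with probability $1/2+\theta$ and $Y=0$ otherwise, where $0<\theta\leq1/2$. Then $f^*=\phi$ and $\Er(0)-\Er^*=2\theta\,\E\phi(\X)$. The conditional mean of $|Y-t|-|Y|$ is at least $-2\theta|t|$ on $B_{1/2}$, and it equals $|t|\geq2\theta|t|$ elsewhere. Every affine $\ell$ satisfies $\int_{B_{1/2}}|\ell|\leq2^{-d}\int_\Omega|\ell|$, by convexity and symmetry. With \eqref{eq:P}, we obtain for all $g\in\BH$ that
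\begin{equation}\label{eq:weak}
\Er(g)-\Er(0)\geq\frac{2\theta}{|\Omega|}\Big(\int_{\Omega\setminus B_{1/2}}|g|-\int_{B_{1/2}}|g|\Big)\geq-C_2\theta\,\HTV(g).
\end{equation}
Let $\mu=\min(1,1/\tau)$ and choose $\theta=c\mu$ such that $C_2\theta\leq\lambda/4$. We compare \eqref{eq:weak} with \eqref{eq:oracle} for $f=0$ and $\epsilon=1/2$, which gives $\E\,\lambda\HTV(\hat g)\leq C\eta$. Then \eqref{eq:weak} and \eqref{eq:fg} yield
\begin{equation}\label{eq:lowtau}
\E\,\Er(\hat f)-\Er^*\geq c\mu-C\eta.
\end{equation}

Let $c_1>0$ be small. If $\rho\geq c_1\mu$, then \eqref{eq:lowrho} is the desired bound. If $\rho<c_1\mu$ and $\tau\geq1$, then \eqref{eq:ident} gives $\eta\leq3c_1^{1/4}\mu$. If $\rho<c_1\mu$ and $\tau<1$, then $\mu=1$ and $\eta\leq2c_1^{1/d}+M_0^{-1/2}$. In the last two cases, \eqref{eq:lowtau} gives the desired bound for suitable $c_1$ and $M_0$.
\end{proof}

\section{Proof of Theorem \ref{thm:benign}}\label{app:benign}
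On a mesh, the cost of a spike depends on the position of the sample in its cell. We do not need its value.

\begin{lemma}\label{lem:mesh}
Let $d\geq3$. There exist a positive, continuous, periodic function $\kappa_\T$ and a constant $C_\T$ such that the following holds for all $\epsilon\in(0,1/2]$, $R\geq R_0(\T,\epsilon)$, and $\z\in\R^d$.
\begin{enumerate}
\item Some CPWL function $w_{\z}$ on $\T$ is supported in $B(\z,R)$ and satisfies $w_{\z}(\z)=1$, $|w_{\z}|\leq C_\T$, and $\HTV(w_{\z})\leq(1+\epsilon)\kappa_\T(\z)$.
\item Every $v\in\BH$ that is CPWL on $\T$ satisfies $\HTV(v;B(\z,R))\geq(1-\epsilon)\kappa_\T(\z)\,|v(\z)-A_Rv(\z)|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\kappa_\T(\z)$ be the infimum of $\HTV(w)$ over the compactly supported CPWL functions on $\T$ with $w(\z)=1$. It is periodic. The sum of the hat functions at the vertices of a simplex shows that it is bounded. By the Sobolev inequality and the equivalence of norms on each simplex, all compactly supported CPWL functions on $\T$ satisfy
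\begin{equation}\label{eq:meshsup}
\|w\|_{L_\infty}+\|\nabla w\|_{L_\infty}\leq C\,\HTV(w).
\end{equation}
Hence, $1/\kappa_\T(\z)=\sup\{|w(\z)|:\HTV(w)\leq1\}$ is bounded and Lipschitz-continuous.

{\bf Item 1:} If $w$ is nearly optimal at $\z_0$, then $w/w(\z)$ is nearly optimal at all $\z$ close to $\z_0$. By compactness and periodicity, finitely many such $w$ and their lattice translates suffice, so their supports have bounded size. The bound $C_\T$ comes from \eqref{eq:meshsup} and does not depend on $\epsilon$.

{\bf Item 2:} Let $H=\HTV(v;B(\z,R))$. Among the annuli $G=\{r/2<|\x-\z|<r\}$ with $r=2^{-j}R\in[R^{1/2},R]$, one satisfies $\HTV(v;G)\leq CH/\log R$. Let $\ell$ be the affine fit of $v$ on $G$. By Lemma \ref{lem:cut} and \eqref{eq:P}, the compactly supported function $\Pi(\chi(v-\ell))$ has an HTV of at most $(1+C/\log R)H$. Therefore,
\[
\kappa_\T(\z)\,|v(\z)-\ell(\z)|\leq(1+C/\log R)H.
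\]
Again by \eqref{eq:P}, we have that $|\ell(\z)-A_rv(\z)|\leq Cr^{2-d}H$, and that $|A_sv(\z)-A_{2s}v(\z)|\leq Cs^{2-d}H$ for $2s\leq R$. We sum over $s=r,2r,\ldots,R/2$ and use $d\geq3$ to get $|\ell(\z)-A_Rv(\z)|\leq CR^{-1/2}H$. The claim follows for large $R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:benign}]
We set $L_0=1+2C_\T$ if $d\geq3$ and $L_0=1$ otherwise. For $d\geq3$, both schemes satisfy
\begin{equation}\label{eq:apriori}
\HTV(\hat f)\leq C_0\tau.
\end{equation}
For the plateau scheme, this is part of Theorem \ref{thm:plateau}. For the mesh scheme, we compare $\hat f$ with the function that has the same values at the vertices of the simplices that contain an input, and vanishes at all other vertices.

{\bf Step 1: Sufficiency.} Assume \eqref{eq:window}. The plateau scheme is covered by Item 2 of Theorem \ref{thm:plateau}, so we consider the mesh scheme. Let $\kappa_+=\max\kappa_\T$ and $a(\x)=\kappa_\T(\x/h)/\kappa_+$. Then $a_0\leq a\leq1$ for some $a_0=a_0(\T)>0$. We fix $\epsilon\in(0,1/2]$ and a smooth $f$ that is supported in $B_{3/2}$, with $|f|\leq1$. We choose $R$ as required by Lemma \ref{lem:mesh} and by Proposition \ref{prop:dev} with $\gamma=\epsilon$, and we write $A=A_{Rh}$.

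We build a competitor $u$ from the nodal interpolant $\Pi f$. This interpolant converges uniformly to $f$. Its HTV is bounded, because each of its $O(h^{-d})$ facets contributes $O(h^d)$. First, at the vertices of every simplex that contains a non-isolated input, we replace its values by those of $\hat f$. This costs at most $Ch^{d-2}$ per input. Then, for every isolated input, we add
\[
\big(Y_m-\Pi f(\X_m)\big)\,w_{\X_m/h}(\cdot/h).
\]
The supports of these spikes are disjoint from each other and from the first modification. For small $h$, they lie in $B_2$. Thus, $u$ belongs to the model of Definition \ref{def:mesh}, agrees with $\hat f$ at the non-isolated inputs, and fits the isolated samples exactly.

As $\hat f$ minimizes the sum of squares, so does $u$, and $\hat f$ must also fit the isolated samples. Hence, $\E\,\Er_M(\hat f)\leq(L+1)\E\,\pi_M\to0$. Moreover, $\HTV(\hat f)\leq\HTV(u)$, which gives
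\[
\frac{\E\,\HTV(\hat f)}{\kappa_+\tau}\leq(1+\epsilon)\Er^a(f)+o(1).
\]
On the other hand, Item 2 of Lemma \ref{lem:mesh}, applied around each isolated input, gives
\[
\frac{\E\,\HTV(\hat f)}{\kappa_+\tau}\geq(1-\epsilon)\,\E\,\Er_M^a(A\hat f)-o(1).
\]
By Proposition \ref{prop:dev} and \eqref{eq:apriori}, we have that $\E\,\Er^a(A\hat f)\leq\E\,\Er^a_M(A\hat f)+C_0\epsilon+o(1)$. By \eqref{eq:A} and \eqref{eq:apriori}, we have that $|\Er^a(\hat f)-\Er^a(A\hat f)|\leq CR^2\rho\to0$. Altogether,
\[
\E\,\Er^a(\hat f)\leq\Er^a(f)+C_3\epsilon+o(1),
\]
where $C_3$ depends neither on $\epsilon$ nor on $f$. The median minimizes the conditional error at almost every input, so that
\[
a_0\big(\E\,\Er(\hat f)-\Er^*\big)\leq\E\,\Er^a(\hat f)-\Er^a(f^*)\leq\E|f(\X)-f^*(\X)|+C_3\epsilon+o(1).
\]
We conclude by letting $M\to\infty$, then $\epsilon\to0$, and finally $f\to f^*$ in $L_1(\Omega)$.

\medskip
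If \eqref{eq:window} fails, then one of the next three cases occurs along a subsequence. From now on, the inputs are uniform.

{\bf Step 2: The Case $\rho\geq\rho_0>0$.} We take the law in \eqref{eq:noise}. The plateau scheme is inconsistent by \eqref{eq:lowrho}. For the mesh scheme, $\hat f$ is $(C/h)$-Lipschitz, so that
\[
|\hat f(\z)|\leq\frac18+Ch^{-d}\int_{\Omega\cap B(\z,h)}|\hat f|,\qquad\z\in\Omega.
\]
The number $n(\x)$ of inputs in $B(\x,h)$ satisfies $\E\,n(\x)^2\leq\rho+\rho^2$. We average the last inequality over the inputs and use the Cauchy--Schwarz inequality to get
\[
\E\,\Er_M(\hat f)\geq\frac14-\frac18-\frac C\rho\,\E\int_\Omega|\hat f|\,n\geq\frac18-C\big(\E\|\hat f\|_{L_1(\Omega)}\big)^{1/2},
\]
where $C$ depends on $\rho_0$. By \eqref{eq:noise}, the training error and the excess risk cannot both tend to zero.

{\bf Step 3: The Case $d\geq3$ and $\tau\leq\tau_0$.} Let $Y=f^*(\X)$, where $f^*$ is the indicator function of a half-space through the origin. The set of functions with $\HTV(f;\Omega)\leq C_0\tau_0$ is closed in $L_1(\Omega)$ and does not contain $f^*$. By \eqref{eq:apriori}, it contains $\hat f$. Hence, $\Er(\hat f)$ stays away from $\Er^*=0$.

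{\bf Step 4: The Case $d\leq2$ and $\rho\to0$.} We again take the law in \eqref{eq:noise} and set $s=M^{-1/d}$, so that $h/s\to0$. Let $k$ be an integer to be chosen. We fix $k$ disjoint balls $G_1,\ldots,G_k\subset B_1$ of a common radius $t$. We call $B(\z,4s)\subset\Omega$ a \emph{cluster} if it contains exactly $k$ inputs, one in each ball $\z+sG_i$, all with the label $1$. For large $M$, this has probability at least $c_k>0$. As $\Omega$ contains $cM$ disjoint balls of radius $4s$, it suffices by \eqref{eq:noise} to prove that $\|\hat f\|_{L_1(B(\z,s))}\geq cs^d$ for every cluster.

We rescale so that $\z=\0$ and $s=1$. The rescaled resolution, still denoted by $h$, tends to zero. Let $\Phi(r)=\HTV(\hat f;B_r)$ and $2\leq r<r'\leq3$. With the notation of Lemma \ref{lem:cut}, consider $u=\hat f+\Pi(\chi(1-\hat f))$. This function is bounded by $L$, equals $1$ near $\overline{B_r}$, and equals $\hat f$ near the complement of $B_{r'}$. It is therefore admissible in the minimization of the HTV, and Lemma \ref{lem:cut} gives
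\begin{equation}\label{eq:hole}
\Phi(r)\leq C\big(\Phi(r')-\Phi(r)\big)+C(r'-r)^{-2}.
\end{equation}
For the mesh scheme, the lemma requires that $r'-r\geq12h$. In the opposite case, \eqref{eq:hole} follows from the trivial bound $\Phi(3)\leq Ch^{-2}$.

We now use the classical hole-filling argument \cite[Chapter 6]{Giusti}. Inequality \eqref{eq:hole} implies that $\Phi(r)\leq\theta\Phi(r')+(r'-r)^{-2}$ with $\theta=C/(C+1)$. We iterate this along the radii $3-q^j$, $j\geq0$, where $\theta^{1/2}<q<1$. This gives $\Phi(2)\leq C_4$, with $C_4$ independent of $k$.

On the other hand, $\hat f$ takes the value $1$ in each $G_i$. We sum \eqref{eq:S} over these balls to get
\[
k\leq C_5\big(C_4+t^{-d}\|\hat f\|_{L_1(B_1)}\big),
\]
with $C_5$ independent of $k$. The choice $k\geq C_5C_4+1$ yields $\|\hat f\|_{L_1(B_1)}\geq t^d/C_5$, as required.
\end{proof}

\section{Proof of Proposition \ref{prop:tempered}}\label{app:tempered}
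\begin{proof}
Let $f$ be smooth and supported in $B_{3/2}$, with $|f|\leq1$. For the plateau scheme, we use the competitor of Appendix \ref{app:plateau} with $b=2$. For the mesh scheme, we use the competitor of Step 1 in Appendix \ref{app:benign}, with $R=3$ and with $w_{\z}$ the sum of the hat functions at the vertices of the simplex that contains $\z$. Since $d=2$, each spike costs at most a constant times its height. In both cases, we get that
\[
\E\,\HTV(\hat f)\leq CM\,\Er(f)+o(M)\qquad\text{and}\qquad\E\,\Er_M(\hat f)\to0.
\]

Let $v=\hat f-f$ and $K\geq1$. We tile the plane by squares of area $K/M$. In each square, we select three corner subsquares whose side is a quarter of its own. We call the square good if it lies in $\Omega$ and each of these subsquares contains an input. Three such inputs control every affine function on the square. Hence, \eqref{eq:P} and \eqref{eq:S} give, on a good square $Q$,
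\[
\sup_Q|v|\leq C\Big(\HTV(v;Q)+\sum_{\X_m\in Q}|v(\X_m)|\Big).
\]
The part of $\Omega$ that is not covered by good squares has expected area at most $Ce^{-cK}+o(1)$. Moreover, $\sum_m|v(\X_m)|\leq M(\Er_M(\hat f)+\Er_M(f))$. We sum over the good squares to obtain
\[
\limsup_{M\to\infty}\E\,\Er(\hat f)\leq\Er(f)+C\limsup_{M\to\infty}\E\|v\|_{L_1(\Omega)}\leq CK\,\Er(f)+Ce^{-cK}.
\]
It remains to let $\Er(f)\to\Er^*$ and to optimize over $K$.
\end{proof}

\end{document}
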